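# A direct proof of the tractable reformulation for quantile prediction with a Wasserstein ball

Claude

*Autonomous unpublished manuscript*

**Public summary**

- The Cheng–Xie reformulation of robust quantile prediction over a $p$-Wasserstein ball on $\mathbb R$, $1<p<\infty$, is derived from Young's inequality and the intermediate value theorem.
- For a positive radius, the proof gives a worst-case distribution and an optimal multiplier for every decision.
- An inconsistent treatment of ties in the printed statement is corrected.

**Abstract:** Cheng and Xie reduced distributionally robust conditional quantile prediction, over a $p$-Wasserstein ball on the real line with $1<p<\infty$, to a minimization in two scalar variables. Their proof invokes strong duality for an optimization problem over probability measures. We give a short, self-contained proof that uses no duality or minimax theorem. Young's inequality bounds the worst-case cost. The bound is attained by cutting the empirical distribution at one point and moving the two parts away from each other. The proof covers every quantile level in $(0,1)$, every decision, and every nonnegative radius, with the minimum over the multiplier read as an infimum at radius zero. One tie convention in the printed statement is corrected, and we show that the correction is necessary for quantile levels below $1/2$ and positive radii.

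**Keywords:** distributionally robust optimization; Wasserstein metric; conditional quantile prediction; Young's inequality

**2020 Mathematics Subject Classification:** 90C17; 62G08

## 1 Introduction

Quantile regression, due to Koenker and Bassett [1], estimates a conditional quantile by minimizing an average check loss. When data are scarce, it is natural to replace this average by the worst expected loss over a Wasserstein ball around the empirical distribution, as in the distributionally robust optimization (DRO) framework of Mohajerin Esfahani and Kuhn [2]. For fixed designs, Qi et al. [3] centered a $1$-Wasserstein ball at the empirical distribution of the ordinary least squares (OLS) residuals. Cheng and Xie [4] treated all orders $1<p<\infty$. Their main result, Theorem 1 of Ref. [4], turns the minimax problem into a minimization over the decision and one multiplier.

The proof in Ref. [4] decomposes a coupling into conditional distributions, forms a Lagrangian, invokes strong duality, and solves a nonconcave scalar problem by cases. The duality step carries the difficulty and is not proved there. It can be justified by the general theorem of Blanchet and Murthy [5], which rests on infinite-dimensional convex duality. It also follows from the work of Gao and Kleywegt [6], who find a dual minimizer and build worst-case distributions from its first-order conditions. The shortest general argument we know is that of Zhang, Yang and Gao [7]. It combines concavity of the worst-case cost in the transport budget, the biconjugation theorem, and an interchange of supremum and expectation. On each of these routes, the scalar problem must still be solved afterwards.

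Closed forms are also known after the decision has been optimized. See Refs. [8, 9] for the closely related conditional value-at-risk and Lee et al. [10] for the newsvendor problem. The closest work is that of Zhang, Mao and Wang [11] on robust quantile regression. For $1<p<\infty$, they give the optimal value, an optimal solution, and a worst-case distribution at that solution. The argument of Ref. [4] concerns the worst-case cost of every decision, optimal or not, and we prove the reformulation in this pointwise form.

Our proof consists of one inequality and its equality case. The inequality is the usual weak duality bound, which for the check loss is Young's inequality. For equality, we move the lowest fraction $\theta$ of the mass to the left and the rest to the right. When $\theta$ equals the quantile level, this is the distribution in Proposition 3 of Ref. [11]. The idea of splitting a single atom appears in Ref. [6]. What we add is that $\theta$ can be matched to any given decision by the intermediate value theorem. This one step replaces the duality theorem, and it requires no derivative, separation argument, or prior existence of an optimizer.

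Section 2 sets up the problem. Section 3 proves the reformulation and deduces the known closed-form solution. Section 4 works through an example, and Section 5 concludes.

## 2 Problem formulation

### 2.1 Wasserstein distance

Throughout, $1<p<\infty$, and $q=p/(p-1)$ is the conjugate exponent.

**Definition 1.** For Borel probability distributions $\mathbb P$ and $\mathbb Q$ on $\mathbb R$, let

$$
d_{W,p}(\mathbb P,\mathbb Q)=\inf\big\{(\mathbb E|Y-X|^p)^{1/p}: X\sim\mathbb P,\ Y\sim\mathbb Q\big\}.
$$

The Wasserstein ball of radius $r\ge0$ is $\mathbb B_r(\mathbb P)=\{\mathbb Q: d_{W,p}(\mathbb P,\mathbb Q)\le r\}$.

### 2.2 Conditional quantile prediction with model uncertainty

Fix $\alpha\in(0,1)$. The check loss is the larger of two linear functions:

$$
\rho_\alpha(u)=\max_{g\in\{\alpha-1,\,\alpha\}} gu .
$$

Given observations $(\mathbf x_i,y_i)$, $i=1,\dots,N$, and the OLS estimator $\hat{\boldsymbol\beta}$, list the residuals $y_i-\hat{\boldsymbol\beta}^{\top}\mathbf x_i$ as $e_1\le\dots\le e_N$. Their origin plays no role below, so they may be any real numbers. Write $\hat{\mathbb P}_N=\frac1N\sum_{i=1}^N\delta_{e_i}$, and let $F$ be its distribution function.

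The robust prediction at a feature vector $\mathbf x$ is $\hat{\boldsymbol\beta}^{\top}\mathbf x+s$, where $s$ solves

$$
\min_{s\in\mathbb R}V(s),\qquad V(s):=\sup_{\mathbb Q\in\mathbb B_r(\hat{\mathbb P}_N)}\mathbb E_{Y\sim\mathbb Q}[\rho_\alpha(Y-s)].\tag{1}
$$

This is Problem (7) of Ref. [4].

## 3 Tractable reformulation

For $\lambda>0$, put

$$
t=(\lambda p)^{-\frac1{p-1}},\qquad \kappa=\frac{(1-\alpha)^q-\alpha^q}{q},\qquad a=\kappa t.\tag{2}
$$

The map $\lambda\mapsto t$ is a bijection of $(0,\infty)$, with inverse $\lambda=t^{1-p}/p$. The objective of Problem (8) of Ref. [4] is

$$
J(s,\lambda)=\lambda r^p+\lambda^{-\frac1{p-1}}C+\frac1N\sum_{i=1}^N\rho_\alpha^*(e_i-s),\tag{3}
$$

where

$$
C=(p-1)\Big[\Big(\frac\alpha p\Big)^{q}I_1+\Big(\frac{1-\alpha}p\Big)^{q}(1-I_1)\Big],\qquad
I_1=\frac1N\sum_{i=1}^N1_{\{e_i\ge s+a\}},
$$

and $\rho^*_\alpha(u)=u(\alpha-1_{\{u<a\}})$. Ref. [4] prints $u\le a$ in the last indicator, although its derivation uses $u<a$. Remark 1 shows that this correction is needed. We omit $\lambda=0$, where the objective is understood to be $+\infty$.

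**Theorem 1.** Let $0<\alpha<1$, $1<p<\infty$ and $r\ge0$. For every $s\in\mathbb R$,

$$
V(s)=\inf_{\lambda>0}J(s,\lambda),\tag{4}
$$

and the infimum is attained if $r>0$. Thus Problem (1) is equivalent to $\min_s\inf_{\lambda>0}J(s,\lambda)$: the two problems have the same value and the same optimal decisions $s$.

**Proof.** Since $\lambda^{-1/(p-1)}(p-1)p^{-q}=t/q$, the last two terms of (3) are the average over $u=e_i-s$ of $gu+t|g|^q/q$, with $g=\alpha$ if $u\ge a$ and $g=\alpha-1$ otherwise. The value of this expression at $g=\alpha$ minus its value at $g=\alpha-1$ is $u-a$. Hence, for $X\sim\hat{\mathbb P}_N$,

$$
J(s,\lambda)=\lambda r^p+\mathbb E[h_t(X-s)],\qquad h_t(u):=\max_{g\in\{\alpha-1,\,\alpha\}}\Big(gu+\frac tq|g|^q\Big),\tag{5}
$$

where $g=\alpha$ is a maximizer if $u\ge a$, and $g=\alpha-1$ is a maximizer if $u\le a$.

*(i) The upper bound.* Young's inequality for real numbers $g$ and $v/t$, multiplied by $t$, reads

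$$
gv\le\lambda|v|^p+\frac tq|g|^q,\quad\text{with equality if and only if } v=t\operatorname{sgn}(g)|g|^{q-1}.\tag{6}
$$

Take $v=Y-X$, add $g(X-s)$ to both sides, and maximize over the two slopes $g$. This gives

$$
\rho_\alpha(Y-s)\le\lambda|Y-X|^p+h_t(X-s).
$$

For $\mathbb Q$ in the ball, take expectations and then the infimum over couplings of $X\sim\hat{\mathbb P}_N$ and $Y\sim\mathbb Q$. We obtain $V(s)\le J(s,\lambda)$ for every $\lambda>0$.

*(ii) Equality.* If $r=0$, then $J(s,\lambda)\to\mathbb E[\rho_\alpha(X-s)]\le V(s)$ as $\lambda\to\infty$, which proves (4). Now let $r>0$. Take $U$ uniform on $(0,1)$ and $X=e_{\lceil NU\rceil}\sim\hat{\mathbb P}_N$. For $\theta\in[0,1]$, set

$$
G_\theta=\alpha-1_{\{U\le\theta\}},\qquad
t_\theta=\frac{r}{(\mathbb E|G_\theta|^q)^{1/p}}=\frac{r}{\big(\theta(1-\alpha)^q+(1-\theta)\alpha^q\big)^{1/p}}.
$$

The graph of $F$ with its jumps filled in is the connected staircase $\{(z,\theta):F(z-)\le\theta\le F(z)\}$. Since $t_\theta$ is continuous and bounded, $z-\kappa t_\theta$ runs continuously from $-\infty$ to $+\infty$ along this staircase. It therefore equals $s$ at some point $(z,\theta)$. Fix this point, and let

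$$
G=G_\theta,\qquad t=t_\theta,\qquad \lambda=t^{1-p}/p,\qquad Y=X+t\operatorname{sgn}(G)|G|^{q-1}.\tag{7}
$$

Then $\mathbb E|Y-X|^p=t^p\,\mathbb E|G|^q=r^p$, so the law of $Y$ lies in the ball.

Because $F(z-)\le\theta\le F(z)$, we have $X\le z$ when $U\le\theta$, and $X\ge z$ when $U>\theta$. As $z=s+a$, the slope $G$ attains the maximum defining $h_t(X-s)$. The equality case of (6) now gives

$$
V(s)\ge\mathbb E[\rho_\alpha(Y-s)]\ge\mathbb E[G(Y-s)]
=\lambda r^p+\mathbb E\Big[G(X-s)+\frac tq|G|^q\Big]=J(s,\lambda).
$$

Together with (i), this proves (4) and shows that the infimum is attained. ∎

For $r>0$, the proof shows that (7) supplies an optimal multiplier and a worst-case distribution for the given $s$. Since $t$ is a convex function of $\lambda$, Eq. (5) also shows that $J$ is jointly convex.

The same formula yields the explicit solution. The value and the shift below are known [10, 11]. We include their short derivation, which is not needed for Theorem 1. Let

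$$
R(z)=\frac1N\sum_{i=1}^N\rho_\alpha(e_i-z),\qquad c=\big(\alpha(1-\alpha)^q+(1-\alpha)\alpha^q\big)^{1/q}.
$$

**Corollary 1.** Let $0<\alpha<1$, $1<p<\infty$ and $r>0$. The optimal value of Problem (1) is $\min_zR(z)+cr$. The minimizers of $J$ are exactly the pairs

$$
\hat s=z-\kappa rc^{1-q},\qquad \hat\lambda=\frac{c}{p\,r^{p-1}},\qquad\text{where } F(z-)\le\alpha\le F(z).
$$

**Proof.** Both slopes $g\in\{\alpha-1,\alpha\}$ satisfy $|g|^q/q=c^q/q-\kappa g$. Hence (5) becomes

$$
J(s,\lambda)=R(s+\kappa t)+\Big(\lambda r^p+\frac tq c^q\Big).
$$

In the variables $z=s+\kappa t$ and $\lambda$, the two terms can be minimized separately. The convex function $R$ has one-sided derivatives $F(z-)-\alpha$ and $F(z)-\alpha$, so its minimizers are the stated values of $z$. By (6) with $g=c$ and $v=r$, the second term is at least $cr$. Equality holds exactly when $t=rc^{1-q}$, that is, when $\lambda=\hat\lambda$. ∎

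**Remark 1.** In the statement printed in Ref. [4], a residual with $e_i=s+a$ is assigned to the slope $\alpha$ in $I_1$ but to the slope $\alpha-1$ in $\rho_\alpha^*$. Read literally, the printed objective is therefore

$$
\tilde J(s,\lambda)=J(s,\lambda)-\frac aN\,\#\{i:e_i=s+a\}.
$$

(i) For $\alpha\ge1/2$, Eq. (4) also holds with $\tilde J$ in place of $J$. If $\alpha=1/2$, then $a=0$ and $\tilde J=J$. If $\alpha>1/2$, then $a<0$ and $\tilde J\ge J$. For fixed $s$, the two functions then differ at only finitely many $\lambda$. Since $J$ is continuous, their infima agree.

(ii) For $\alpha<1/2$ and $r>0$, the literal statement fails for every data set. Take $z=e_{\lceil N\alpha\rceil}$ in Corollary 1. Then $a>0$ and $\hat s+a=z$ is a residual, so $\tilde J(\hat s,\hat\lambda)<J(\hat s,\hat\lambda)=\min_sV(s)$.

**Remark 2.** For $r=0$, the infimum in (4) is never attained, because $h_t>\rho_\alpha$ for every $t>0$. In this case the minimum over $\lambda$ in Ref. [4] has to be read as an infimum.

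## 4 Numerical example

Take $N=1$, $e_1=0$, $p=2$, $\alpha=1/5$ and $r=2/5$. Then $\kappa=3/10$ and $c=2/5$. Corollary 1 gives $(\hat s,\hat\lambda)=(-3/10,\,1/2)$, with optimal value $4/25$.

For this decision, the point on the staircase is $(z,\theta)=(0,1/5)$, and $t=1$. The distribution from (7) is

$$
\tfrac15\,\delta_{-4/5}+\tfrac45\,\delta_{1/5}.
$$

Its second moment is $4/25=r^2$, and its expected loss is $\frac15\cdot\frac25+\frac45\cdot\frac1{10}=\frac4{25}$, as claimed. A point mass in the ball has loss at most $7/50$. Splitting an atom is thus unavoidable, which is why the proof uses the vertical parts of the staircase.

The example also illustrates Remark 1. The literal printed objective equals $4/25-3/10=-7/50$ at $(\hat s,\hat\lambda)$, whereas every expected check loss is nonnegative.

## 5 Conclusions

We have proved the reformulation of Cheng and Xie, with ties treated consistently, for all $0<\alpha<1$, $1<p<\infty$ and $r\ge0$, and at every decision. Young's inequality gives the upper bound, and its equality case prescribes how far each part of the mass must move. For a positive radius, the only remaining choice is where to cut the empirical distribution, and the intermediate value theorem provides the cut.
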